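# KEEP THE SEEN, REDRAW THE UNSEEN: INSTANCE-OPTIMAL PROFILE-BASED INTERVALS FOR THE NUMBER OF DISTINCT VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulator-trained methods give narrow intervals for the number of distinct values in a database column, but their coverage rests on the simulator's fidelity or on labels bought with full scans. We ask how much a simulator can help when the interval must be *honest*, that is, valid on every column. For rules that use the frequency profile of a Bernoulli sample of rows, the answer is at most a constant factor in sample size. We give one honest interval, computed by two linear programs, with the following property on every column. If any honest profile-based rule, even one designed for that column, keeps its interval inside $[a,b]$ with probability $2/3$ at sampling rate $r$, then ours does so with probability $1-\alpha$ at rate $Cr$. The constant $C$ depends only on $\alpha$. Against rules that also know the number of rows, the endpoints are relaxed by a factor $1+\varepsilon$ and $C$ also depends on $\varepsilon$. For a family of power-law columns we show that the optimal ratio of the endpoints is of order $1+1/(r\log\bar d)$, provided the expected number $\bar d$ of sampled values is large.

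## 1 INTRODUCTION

Query optimizers need the number of distinct values (NDV) of a column and often must infer it from a small sample. Charikar et al. (2000) showed that, at sampling rate $r$, every estimator errs by a factor of order $r^{-1/2}$ on some column. Many columns are much easier, and learned estimators exploit this by training on simulated ones (Wu et al., 2021).

SUIT (Anonymous, 2027) turns that approach into a method for intervals. It learns an uncertainty scale from an urn simulator, then either deploys it directly or calibrates it on real labels. The first option assumes that simulated and real errors agree. The second costs a full scan per label. The question behind SUIT is whether a simulator can be used safely.

A third option would avoid both costs: use the simulator to select, among all rules valid on every column, the one that is narrowest on the columns we expect. Worst-case theory does not say how much this could gain. The most informative simulator would reveal the column's entire histogram, leaving only the task of verifying it. We show that one fixed rule matches even this benchmark. Our contributions:

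(i) **One interval is optimal on every column** (Theorem 1). With a constant factor more samples, it matches every honest profile-based rule. The endpoints lose nothing, whether the attainable error is additive or a large multiplicative factor.

(ii) **Knowing the row count changes little** (Theorem 2). The comparison extends to rules that know the number of rows, up to a factor $1+\varepsilon$ in the endpoints.

(iii) **The price of honesty on power laws** (Theorem 3). We determine both optimal endpoints, up to constants, for a power-law family with tail index in $(0,1)$ and sufficiently many sampled values.

(iv) **Calibration from partial scans** (Corollaries 1–2). Interval-valued labels can be bought within a doubly logarithmic factor of their instance-optimal cost, and conformal calibration remains valid with them.

## 2 PROBLEM SETUP AND RELATED WORK

### 2.1 Problem Setup

We identify a column, possibly empty, with its histogram $h$, where $h(m)$ is the number of values occurring exactly $m\ge1$ times. It has $D(h)=\sum_m h(m)$ distinct values and $N(h)=\sum_m m\,h(m)$ rows.

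A *rate-$r$ sample* includes each row independently with probability $r$. Its *profile* is $(f_j)_{j\ge1}$, where $f_j$ counts the values sampled exactly $j$ times. Write $P^r_h$ for the law of the profile. For a random column, $P_h^r$ denotes the mixture. The number of sampled values is $d=\sum_{j\ge1}f_j$, with mean
$$\bar d(r)=\sum_m h(m)\big(1-(1-r)^m\big).$$

A *rule* at rate $r$ is a possibly randomized map from profiles to intervals.

- It is **honest** if, on every column, its interval contains $D$ with probability at least $2/3$.
- It is **$N$-honest** if this holds on every column with exactly $N$ rows.
- It **confines $h$ to $[a,b]$** if, on $h$, its interval lies inside $[a,b]$ with probability at least $2/3$.

Any constant above $1/2$ could replace $2/3$. A competing rule may be chosen with full knowledge of $h$ and may use unlimited computation. It sees frequencies but not the names of the values, as in SUIT's NDV pipeline.

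### 2.2 Related Work

**Worst-case theory.** Charikar et al. (2000) determine the worst-case ratio error. For additive error proportional to $N$, the sample complexity is of order $N/\log N$ (Valiant & Valiant, 2011a; Wu & Yang, 2018). The lower bounds build on moment matching and Poisson approximation of profiles (Raskhodnikova et al., 2009; Valiant, 2011). Duality links them to optimal estimators (Valiant & Valiant, 2011b; Polyanskiy & Wu, 2019). These arguments may choose both hard instances. Here one instance is prescribed.

**Instance-wise guarantees.** Wu et al. (2021) give a lower bound depending on the sample size, $d$ and $N$. Profile maximum likelihood competes with all profile-based estimators, but its general guarantee multiplies the failure probability by a stretched exponential in the sample size (Acharya et al., 2017; Han & Shiragur, 2021). Valiant & Valiant (2016) allow an additive error, and Hao & Orlitsky (2020) compete with the empirical estimator. Our benchmark is an unlabeled certificate in the sense of Grossman et al. (2020). Related benchmarks have been studied for means and quantiles (Narayanan et al., 2024) and, with polylogarithmic overhead, for uniformity testing (Blanc et al., 2025).

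**Linear programs for the unseen.** Optimizing over histograms that fit a profile is an old idea (Harris, 1959; Efron & Thisted, 1976). See also Mao & Lindsay (2007), Jana et al. (2020) and Ignatiadis & Wager (2022). Our interval belongs to this family. What is new, to our knowledge, is its optimality on every column with constant overhead.

## 3 THE FEASIBLE-HISTOGRAM INTERVAL

### 3.1 Core decomposition

Let $R\in(0,1]$ be our sampling rate, and put $p^R_j(m)=\binom mjR^j(1-R)^{m-j}$. A *fractional histogram* is a summable nonnegative sequence $g$. Its expected profile is
$$\varphi_j(g)=\sum_m g(m)\,p_j^R(m),\qquad\text{so that}\qquad \sum_{j\ge0}\varphi_j(g)\,t^j=\sum_m g(m)(1-R+Rt)^m. \tag{1}$$
We have $D=d+f_0$, where $f_0$ counts the unseen values and has mean $\varphi_0(h)$. Only $f_0$ needs to be bounded.

### 3.2 Three-step procedure

Fix $\alpha\in(0,1)$ and put $z=\sqrt{\log(12/\alpha)}$.

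**Step I: Feasible histograms.** Let $B=2(\sqrt d+z)^2$ and $M=\lceil 2R^{-1}\log B\rceil$. Call $g$ *feasible* if it is supported on $\{1,\dots,M\}$ and
$$\big|\sqrt{\varphi_j(g)}-\sqrt{f_j}\big|\le 2z\,2^j\qquad(j\ge1). \tag{2}$$
Each constraint is a pair of linear inequalities in $g$. Those with $j>M$ hold automatically, since $d\le4^M$.

**Step II: Two linear programs.** Compute the minimum $\varphi^-$ and the maximum $\varphi^+$ of $\varphi_0(g)$ over feasible $g$.

**Step III: Output.** Return $[L,U]$, where
$$L=d+\big(\sqrt{\varphi^-}-2z\big)_+^2,\qquad U=d+\big(\sqrt{\varphi^+}+2z\big)^2 .$$
If no histogram is feasible, return $[d,d]$. When $N\ge1$ is known, each endpoint $x$ can be replaced by $\langle x\rangle=\min\{N,\max\{1,x\}\}$.

## 4 THEORY: WHY ONE INTERVAL SUFFICES

### 4.1 Validity and instance optimality

**Proposition 1 (Validity).** *For every column and every rate, $\mathbb P(L\le D\le U)\ge1-\alpha$.*

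**Theorem 1 (Instance optimality).** *For every $\alpha\in(0,1)$ there is a constant $C=C(\alpha)$ with the following property. Let $h$ be any column, and suppose that some honest rule at rate $r$ confines $h$ to $[a,b]$. Then, at every rate $R\in[Cr,1]$,*
$$\mathbb P_h\big(a\le L\le U\le b\big)\ge1-\alpha .$$

If $Cr>1$, a full scan costs at most $C$ times the competitor's sample and is exact.

*Proof sketch.* Suppose a feasible $g$ produces an endpoint outside $[a,b]$. Take a pilot sample of $h$ at rate $7R/8$. Keep every value it sees, with all its rows, and redraw the unseen values from $g$. With probability bounded below, the new column has its NDV outside $[a,b]$.

Yet a rate-$r$ sample cannot tell the new column from $h$. A value sampled $j$ times at rate $R$ escapes the pilot with probability $8^{-j}$, which makes the discrepancies allowed by (2) summable. Also, the pilot's unseen values contribute an almost independent Poisson vector to the rate-$r$ profile, although $h$ is fixed. Both errors are $O(\sqrt{r/R})$, uniformly over columns. The full proof is in Appendix C.

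### 4.2 Competitors that know the number of rows

**Theorem 2 (Known row count).** *For all $\alpha,\varepsilon\in(0,1)$ there is $C=C(\alpha,\varepsilon)$ with the following property. Let $h$ have $N\ge1$ rows, and suppose that some $N$-honest rule at rate $r$ confines $h$ to $[a,b]$. Then, at every rate $R\in[Cr,1]$,*
$$\mathbb P_h\Big(\frac a{1+\varepsilon}\le\langle L\rangle\le\langle U\rangle\le(1+\varepsilon)\,b\Big)\ge1-\alpha .$$

This also covers competitors that draw a fixed number $n$ of rows, with or without replacement. When $N$ is known, such a sample can be extracted from a Bernoulli sample of rate $O(n/N)$, except with small constant probability.

**Takeaway.** Among honest profile-based rules, training on any simulator, even on the target column itself, saves at most a constant factor in sampled rows.

### 4.3 The price of honesty

For $\gamma\in(0,1)$, the *$\gamma$-power-law column* with $D$ values has exactly $\lfloor D\prod_{i\le m}(1-\gamma/i)\rfloor$ values of multiplicity greater than $m$. The product is the tail of the Sibuya law and is of order $m^{-\gamma}$.

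**Theorem 3 (Optimal endpoints).** *Fix a rate $r$, assume $\bar d(r)\ge C_0$, and put $\rho=\min\{1,\,r\log\bar d(r)\}$. The positive constants $c,C,C_0$ depend only on $\alpha$ in (a) and only on $\gamma$ in (b).*

*(a) On every such column, our interval at rate $r$ satisfies, with probability at least $1-\alpha$,*
$$c\,\bar d(\rho)\le L\le U\le C\,\bar d(\rho)/\rho .$$

*(b) If an $N$-honest rule at rate $r$ confines the $\gamma$-power-law column to $[a,b]$, then*
$$a\le C D\rho^{\gamma}\qquad\text{and}\qquad b\ge cD\rho^{\gamma-1}.$$

Part (a) reflects the known logarithmic range of extrapolation (Orlitsky et al., 2016; Valiant & Valiant, 2016). On the power-law column $\bar d(\rho)\asymp D\rho^\gamma$, so (b) matches it at both ends. These columns therefore attain the largest possible order of $U/L$ for their value of $\bar d(r)$. When $r\log\bar d(r)$ is small, a narrow zero-shot interval on them cannot be honest.

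Other columns are far easier. Consider the rule that outputs $[N/2,N]$ if it sees no repeated value, and $[1,N]$ otherwise. A column with $D<N/2$ contains at least $N/4$ disjoint pairs of equal rows, so this rule is $N$-honest at rate $O(N^{-1/2})$. By Theorem 2, our interval reaches a constant ratio on an all-distinct column after $O(\sqrt N)$ rows. On a power-law column, every honest rule needs order $N/\log D$ rows for a constant ratio.

### 4.4 Calibration from partial scans

For $A>1$, let $r^*(h,A)$ be the infimum of rates $r\ge1/N$ at which some $N$-honest rule confines $h$ to a window $[a,b]$ with $0<a\le b\le Aa$.

**Corollary 1 (Label cost).** *Let $\varepsilon,\beta\in(0,1/2)$. There is a sequential sampler that, given $N$ and $A$, always returns an interval with endpoint ratio at most $(1+\varepsilon)A$. On every column with $N$ rows, the interval contains $D$ with probability at least $1-\beta$. With probability at least $1-\beta$, the sampling rates used sum to at most*
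$$C_\varepsilon\,r^*\log\big(\beta^{-1}\log(4/r^*)\big).$$

**Corollary 2 (Conformal scalar).** *Fix a predictor $\hat D$ and a scale function $q>0$. Suppose that $n$ calibration columns and a test column, together with their features $X_i$, are exchangeable. Run the sampler independently on each calibration column to obtain intervals $I_i$. Let $\hat s$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest of the scores*
$$\max_{y\in I_i}\frac{|y-\hat D(X_i)|}{q(X_i)},$$
*with $\hat s=\infty$ if that index exceeds $n$. Then $\hat D(X)\pm\hat s\,q(X)$ covers the test NDV with probability at least $1-\alpha-\beta$.*

## 5 CONCLUSION

For honest profile-based NDV intervals, inference without prior information costs only a constant factor more than verification with a perfect simulator. The constants in our proofs are large and have not been optimized, and we report no experiments. We have not removed the factor $1+\varepsilon$ in Theorem 2 or the doubly logarithmic factor in Corollary 1.

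## A AUXILIARY TOOLS

Write $w_s(m)=(1-s)^m$ for the probability that a rate-$s$ sample misses a value of multiplicity $m$. We repeatedly use the Euclidean triangle inequality in the form
$$\Big(\sqrt{\textstyle\sum_jT_ja_j}-\sqrt{\textstyle\sum_jT_jb_j}\Big)^2\le\sum_jT_j\big(\sqrt{a_j}-\sqrt{b_j}\big)^2,\qquad T_j,a_j,b_j\ge0. \tag{3}$$

**Lemma 1 (Standard bounds).** *Let $S$ be a sum of independent Bernoulli variables, with mean $\mu$.*

*(a) For $t>0$, each of $\mathbb P(\sqrt S\ge\sqrt\mu+t)$ and $\mathbb P(\sqrt S\le\sqrt\mu-t)$ is at most $e^{-t^2}$.*

*(b) If all success probabilities are at most $q$, then $\mathrm{TV}(S,\mathrm{Poi}(\mu))\le q$.*

*(c) Two vectors of independent Poisson variables with summable means $\lambda,\lambda'$ are at total variation distance at most $\|\sqrt\lambda-\sqrt{\lambda'}\|_2$.*

*(d) If $u\ge1$, $y\ge0$ and $|\sqrt y-\sqrt u|\le K$, then $\mathbb P(\mathrm{Poi}(u)\le y)$ and $\mathbb P(\mathrm{Poi}(u)\ge y)$ are both at least some $c(K)>0$.*

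*Proof.* Part (a) is the Chernoff bound together with $x\log(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$. Part (b) follows from the bound $\mathrm{TV}\le\mu^{-1}\sum_i q_i^2$ of Barbour & Hall (1984). For (c), the Hellinger affinity is $\mathcal A=\exp(-\frac12\|\sqrt\lambda-\sqrt{\lambda'}\|_2^2)$, and $\mathrm{TV}^2\le1-\mathcal A^2$.

For (d), the central limit theorem handles $u\ge u_0(K)$. For smaller $u$, the two probabilities are at least $e^{-u_0}$ and $\mathbb P(\mathrm{Poi}(1)\ge(\sqrt{u_0}+K)^2)$. □

**Lemma 2 (Amplification).** *For each $\delta>0$ there is an integer $k$ with the following property. Suppose an honest rule at rate $r\le1/k$ confines $h$ to $[a,b]$. Then some randomized test based on the rate-$kr$ profile rejects with probability at most $\delta$ on $h$, and with probability at least $1-\delta$ on every column with $D\notin[a,b]$. For an $N$-honest rule, the second statement holds on columns with $N$ rows.*

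*Proof.* Run the rule on $k$ independent samples, and accept if most outputs lie inside $[a,b]$. Each does so with probability at least $2/3$ on $h$ and at most $1/3$ on the other columns in question. Hoeffding's inequality gives $k$.

The union of the samples has rate $1-(1-r)^k\le kr$. The $k$ profiles can therefore be generated from a rate-$kr$ profile by assigning its rows to the samples at random. □

## B PROOF OF PROPOSITION 1 AND A DETERMINISTIC ENVELOPE

*Proof of Proposition 1.* Let $E$ be the event that
$$|\sqrt{f_j}-\sqrt{\varphi_j(h)}|\le z2^j\ \text{ for all }j\ge0,\qquad\text{and}\qquad \sqrt d\ge\sqrt{\bar d(R)}-z .$$
By Lemma 1(a), and since $z>1$,
$$\mathbb P(E^c)\le e^{-z^2}+2\sum_{j\ge0}e^{-z^24^j}\le4e^{-z^2}=\alpha/3.$$

A value of multiplicity at least $1/R$ is sampled with probability at least $1/2$. On $E$ there are therefore at most $2\bar d(R)\le B$ such values. Let $h_>$ be the restriction of $h$ to $m>M$. Since $M\ge1/R$, identity (1) gives
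$$\sum_{j\ge0}4^{-j}\varphi_j(h_>)\le B(1-3R/4)^M\le1 .$$
Removing $h_>$ thus changes $\sqrt{\varphi_j}$ by at most $2^j$. Hence $g=h-h_>$ is feasible and $|\sqrt{\varphi_0(g)}-\sqrt{f_0}|\le2z$. It follows that $L\le d+f_0\le U$. □

From now on put $s=7R/8$ and $w=w_s$. Call a fractional histogram $g$ *compatible* with $h$ if
$$|\sqrt{\varphi_j(g)}-\sqrt{\varphi_j(h)}|\le3z\,2^j\qquad(j\ge1).$$
By (1),
$$u_g:=\sum_m g(m)w(m)=\sum_{j\ge0}8^{-j}\varphi_j(g).$$

Let $d_s$ be the number of values in a rate-$s$ sample of $h$. Let $\mathcal T$ be the set of integers $t$ such that both $\mathbb P(d_s\le t)$ and $\mathbb P(d_s\ge t)$ are at least $\alpha/4$. Define the deterministic set
$$\mathcal X=\big\{t+y:\ t\in\mathcal T,\ y\ge0,\ |\sqrt y-\sqrt{u_g}|\le6z\text{ for some compatible }g\big\}.$$

**Lemma 3 (Envelope).** *With probability at least $1-\alpha$, both $L$ and $U$ belong to $\mathcal X$.*

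*Proof.* Thin the rate-$R$ sample to rate $s$. Then $d=d_s+Z$, where $Z$ is a sum of independent Bernoulli variables with mean $\sum_{j\ge1}8^{-j}\varphi_j(h)$. With probability at least $1-\alpha/3-\alpha/6-\alpha/2$, we have the event $E$, the bound $|\sqrt Z-\sqrt{\mathbb EZ}|\le z$, and $d_s\in\mathcal T$.

In that case a feasible histogram exists, and every feasible histogram is compatible. Each endpoint equals $d+y_0$, where $|\sqrt{y_0}-\sqrt{\varphi_0(g)}|\le2z$ for some feasible $g$. By (3),
$$\Big|\sqrt{\mathbb EZ}-\sqrt{u_g-\varphi_0(g)}\Big|\le3z\Big(\sum_{j\ge1}8^{-j}4^j\Big)^{1/2}=3z .$$
Another application of (3) gives $|\sqrt{Z+y_0}-\sqrt{u_g}|\le6z$. So the endpoint $d_s+(Z+y_0)$ lies in $\mathcal X$. □

## C PROOF OF THEOREM 1

**Lemma 4 (The unseen part is Poisson).** *Let $0<\sigma\le1$ and $r\le\sigma/8$. Form $h_\sigma$ from a column $h$ by deleting each value independently, with probability $w_\sigma(m)$ if its multiplicity is $m$. Let $\Pi$ be an independent vector of independent Poisson variables with means*
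$$\lambda_k=\sum_mh(m)\,w_\sigma(m)\,p^r_k(m),\qquad k\ge1.$$
*Then the rate-$r$ profile of $h_\sigma$, plus $\Pi$, has a law within total variation $6\sqrt{r/\sigma}$ of $P_h^r$.*

*Proof.* Mark the values to be deleted, and independently sample all of $h$ at rate $r$. Give a value the record $0$ if it is not sampled. Otherwise record its count and whether it is marked. The profile of $h$ is the profile of the unmarked values plus $(F_k)_{k\ge1}$, where $F_k$ counts the records (marked, $k$).

Fix $k$. Let $\mathcal F_k$ be generated by all records after (marked, $k$) has been replaced by $0$. It determines the unmarked profile and every $F_l$ with $l\ne k$.

Given $\mathcal F_k$, the variable $F_k$ is a sum of independent Bernoulli variables, one for each value whose modified record is $0$. Put $\vartheta=2r/\sigma\le1/4$. The parameter for multiplicity $m$ is
$$q(m)=\frac{w_\sigma(m)p_k^r(m)}{p_0^r(m)+w_\sigma(m)p_k^r(m)}\le(1-\sigma)^m\binom mk\Big(\frac r{1-r}\Big)^k\le e^{-\sigma m}\frac{(\sigma m)^k}{k!}\,\vartheta^k\le\vartheta^k .$$

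The conditional mean $\Lambda_k$ is a sum of independent terms in $[0,\vartheta^k]$, and $\mathbb E\Lambda_k=\lambda_k$. Thus $\operatorname{Var}\Lambda_k\le\vartheta^k\lambda_k$, which gives $\mathbb E|\sqrt{\Lambda_k}-\sqrt{\lambda_k}|\le\vartheta^{k/2}$. By Lemma 1(b,c),
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(F_k\mid\mathcal F_k),\mathrm{Poi}(\lambda_k)\big)\le2\vartheta^{k/2}.$$

Replace the coordinates $F_k$ one at a time by independent Poisson variables. The last display bounds the change in the joint law at step $k$. The total is at most $2\sum_{k\ge1}\vartheta^{k/2}\le4\sqrt\vartheta\le6\sqrt{r/\sigma}$. □

**Lemma 5 (Redrawing the unseen).** *There is $\kappa=\kappa(\alpha)\in(0,1)$ with the following property. Let $x\in\mathcal X$, with compatible witness $g$. Form $h'$ from $h_s$ by adding, independently for each $m$, a Poisson number of new values of multiplicity $m$, with mean $g(m)w(m)+\mathbf 1\{m=1\}$. Then*
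$$\mathbb P(D(h')\ge x)\ge\kappa,\qquad\mathbb P(D(h')\le x)\ge\kappa, \tag{4}$$
$$\mathrm{TV}(P_h^r,P_{h'}^r)\le20z\sqrt{r/R}\qquad\text{for every }r\le R/8. \tag{5}$$

*Proof.* The variable $D(h')$ is the sum of a copy of $d_s$ and an independent $\mathrm{Poi}(u_g+1)$. Write $x=t+y$ as in the definition of $\mathcal X$. Then $|\sqrt y-\sqrt{u_g+1}|\le6z+1$, so (4) follows from the definition of $\mathcal T$ and Lemma 1(d).

For (5), put $\lambda_k(g)=\sum_mg(m)w(m)p_k^r(m)$ and $\theta=(1-s)r/R\le1/8$. Define the nonnegative kernel
$$T_{jk}=\binom jk\theta^k\,(1/8-\theta)^{j-k}\qquad(j\ge k),$$
with $T_{jk}=0$ for $j<k$. Since $1-R+R(1/8-\theta)=(1-s)(1-r)$, the binomial theorem gives
$$\sum_jp_j^R(m)\,T_{jk}=\binom mk(R\theta)^k\big((1-s)(1-r)\big)^{m-k}=w(m)\,p_k^r(m).$$
Hence $\lambda_k(g)=\sum_jT_{jk}\varphi_j(g)$. For $k\ge1$, the unconstrained coordinate $\varphi_0$ does not appear. Moreover,
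$$\sum_{k\ge1}T_{jk}=8^{-j}-(1/8-\theta)^j\le j\theta\,8^{1-j}.$$
By (3) and compatibility,
$$\sum_{k\ge1}\big(\sqrt{\lambda_k(g)}-\sqrt{\lambda_k(h)}\big)^2\le9z^2\theta\sum_{j\ge1}j\,8^{1-j}4^j=144z^2\theta .$$

By Poisson thinning, the new values contribute a vector of independent Poisson variables to the profile, with means $\lambda_k(g)+r\mathbf 1\{k=1\}$. Lemmas 4 and 1(c) bound the distance in (5) by
$$6\sqrt{r/s}+12z\sqrt{r/R}+\sqrt r\le20z\sqrt{r/R}.\qquad\square$$

*Proof of Theorem 1.* By Lemma 3 it suffices to show that $\mathcal X\subseteq[a,b]$. Take the test of Lemma 2 with $\delta=\kappa/4$. Choose $C\ge8k$ so that $20z\sqrt{k/C}<\kappa/2$.

Suppose $x\in\mathcal X\setminus[a,b]$, and construct $h'$ as in Lemma 5. By (4), $D(h')\notin[a,b]$ with probability at least $\kappa$. The test therefore rejects with probability at least $3\kappa/4$ under $P_{h'}^{kr}$, and with probability at most $\kappa/4$ under $P_h^{kr}$. This contradicts (5). □

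## D PROOF OF THEOREM 2

The column $h'$ need not have $N$ rows, so we repair it. For $0<\sigma\le1/2$, put
$$V_\sigma(h)=\sum_mh(m)\big(w_\sigma(m)-w_{2\sigma}(m)\big)\le\sigma N(h).$$
Since $1-2\sigma\le(1-2\sigma)/(1-\sigma)\le1-\sigma$,
$$\tfrac12\,w_\sigma(m)\min(1,\sigma m)\le w_\sigma(m)-w_{2\sigma}(m)\le2\,w_\sigma(m)\min(1,\sigma m). \tag{6}$$

**Lemma 6 (Resizing).** *For every $\varepsilon\in(0,1)$ there is $\theta_\varepsilon\in(0,1/16]$ with the following property. Let $h_0$ be a column and $N\ge1$ an integer with*
$$\sigma|N(h_0)-N|\le1+\sqrt{V_\sigma(h_0)}. \tag{7}$$
*If $r\le\theta_\varepsilon\sigma$, there is a random column $h^*$ with exactly $N$ rows such that $\mathrm{TV}(P_{h_0}^r,P_{h^*}^r)\le0.1$. With probability at least $0.9$, $D(h^*)$ is within a factor $1+\varepsilon$ of $\langle D(h_0)\rangle$.*

*Proof.* Write $V=V_\sigma(h_0)$ and $N_0=N(h_0)$. We choose a large constant $V_0(\varepsilon)$ first, and $\theta_\varepsilon$ afterwards.

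Suppose $V\le V_0$. If rows are missing, add them to one value, creating it if the column is empty. If rows are in excess, delete repeated rows first. Then $D(h^*)=\langle D(h_0)\rangle$. An altered row is sampled with probability at most $\theta_\varepsilon(1+\sqrt{V_0})$, which proves the claim in this case.

Now suppose $V>V_0$.

*Step 1: enlarge.* Put $\eta=8/\sqrt V$. For each $m$, independently add a Poisson number of new values of multiplicity $m$, with mean $\eta\,h_0(m)w_\sigma(m)$. Let $H$ be the number of added rows.

The quantity $\sigma H$ is at least the sum of $\min(1,\sigma m)$ over the added values. By (6), that sum has mean at least $4\sqrt V$, and its variance is at most its mean. Thus $\sigma H\ge2\sqrt V$ except with probability $V^{-1/2}$.

By Cauchy–Schwarz, (6), and the bound $w_\sigma(m)\max(1,\sigma m)\le1$,
$$\mathbb E\,\sigma H\le\eta\sqrt{2V}\sqrt{\sigma N_0}=8\sqrt{2\sigma N_0}.$$
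Combining these estimates with (7), with probability at least $0.97$ the surplus $\ell=N_0+H-N$ satisfies
$$0\le\sigma\ell\le C\sqrt{\sigma N_0} \tag{8}$$
for an absolute constant $C$. Also $N\ge N_0/2$, because $\sigma N_0\ge V$ is large.

*Step 2: the enlargement is hidden.* Apply Lemma 4 to $h_0$ with parameter $\sigma/2$. It exhibits an approximate Poisson component with means $\lambda_k=\sum_mh_0w_{\sigma/2}\,p_k^r$. The enlargement adds an independent Poisson vector with means $\mu_k=\eta\sum_mh_0w_\sigma\,p_k^r$.

Use Cauchy–Schwarz, then $\sum_{k\ge1}p_k^r(m)\le rm$, then $w_\sigma/w_{\sigma/2}\le e^{-\sigma m/2}$ and (6):
$$\sum_{k\ge1}\big(\sqrt{\lambda_k+\mu_k}-\sqrt{\lambda_k}\big)^2\le\sum_{k\ge1}\frac{\mu_k^2}{\lambda_k}\le\eta^2\sum_mh_0(m)\frac{w_\sigma(m)^2}{w_{\sigma/2}(m)}\,rm\le\frac{128\,r}\sigma .$$
So the enlargement changes the law of the profile by $O(\sqrt{r/\sigma})$ in total variation.

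*Step 3: thin.* If (8) holds, delete a uniformly random set of $\ell$ rows. Otherwise output any column with $N$ rows.

Condition on an enlarged column satisfying (8). With or without the deletion, the sample is a uniform subset of its rows given the sample size. The two sizes have laws $\mathrm{Bin}(N,r)$ and $\mathrm{Bin}(N+\ell,r)$. By unimodality of the binomial, their distance is at most
$$\ell r\max_i\mathbb P(\mathrm{Bin}(N,r)=i)=O\big(\ell\sqrt{r/N}\big)=O\big(\sqrt{r/\sigma}\big).$$
The total distance is $0.03+O(\sqrt{\theta_\varepsilon})\le0.1$.

Step 1 adds at most $\eta D(h_0)$ values in expectation. Step 3 removes an expected fraction at most $\ell/(N+\ell)=O(V^{-1/2})$ of the values. For large $V_0$, Markov's inequality places $D(h^*)$ within a factor $1+\varepsilon$ of $D(h_0)$ with probability at least $0.9$. Since $1\le D(h^*)\le N$, it is then within the same factor of $\langle D(h_0)\rangle$. □

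*Proof of Theorem 2.* By Lemma 3 it suffices to prove that
$$\langle x\rangle\in\big[a/(1+\varepsilon),\,(1+\varepsilon)b\big]\qquad\text{for every }x\in\mathcal X. \tag{9}$$
Fix $x$, and take $g$ and $h'$ as in Lemma 5. Put $\sigma=\theta_1R$, where $\theta_1\le1/16$ is a small constant depending only on $\alpha$. Implied constants below depend only on $\alpha$.

*Step 1: the row counts are close.* The difference $\Delta=N(h')-N$ has mean $1+\sum_m(g-h)\,wm$ and variance at most $1+\sum_m(g+h)\,wm^2$.

Put $J(g)=\sum_{j\ge1}j^28^{-j}\varphi_j(g)$. Differentiating (1) at $t=1/8$ gives $R^2\sum_mgwm^2\le64J(g)$, and the same for $h$. With Cauchy–Schwarz and compatibility, it also gives
$$R\,\Big|\sum_m(g-h)\,wm\Big|\le8\sum_{j\ge1}j\,8^{-j}|\varphi_j(g)-\varphi_j(h)|\lesssim\sqrt{J(g)}+\sqrt{J(h)}.$$
By (3), $J(g)\lesssim1+J(h)$.

Next differentiate (1) at $t=1/2$, and use $1-R/2\le(1-\sigma)^2$ and (6):
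$$J(h)\lesssim\sum_{j\ge1}j\,2^{1-j}\varphi_j(h)=R\sum_mh(m)\,m\,(1-R/2)^{m-1}\lesssim\frac R\sigma V_\sigma(h).$$
Therefore
$$\sigma^2\,\mathbb E\Delta^2\lesssim\theta_1\big(1+V_\sigma(h)\big). \tag{10}$$

*Step 2: $h'$ usually satisfies (7).* For any fixed column, $V_\sigma$ is the mean number of values lost when a rate-$2\sigma$ sample is thinned by half. This number is a sum of independent Bernoulli variables, and it can be generated from the profile.

By (5), for small $\theta_1$ we have $\mathrm{TV}(P_h^{2\sigma},P_{h'}^{2\sigma})\le\kappa/16$. So the two numbers of lost values can be coupled to agree except with probability $\kappa/16$. Choose $t$ with $4e^{-t^2}=\kappa/8$. Applying Lemma 1(a) to $h$, and conditionally to $h'$, gives
$$\sqrt{V_\sigma(h)}\le\sqrt{V_\sigma(h')}+2t$$
except with probability $\kappa/4$.

By (10) and Markov's inequality, for small $\theta_1$ we also have $\sigma|\Delta|\le(1+\sqrt{V_\sigma(h)})/(1+2t)$ except with probability $\kappa/4$. Hence $h'$ satisfies (7) except with probability $\kappa/2$.

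*Step 3: conclusion.* Take the test of Lemma 2 with $\delta=\kappa/8$, defined arbitrarily on profiles that $N$ rows cannot produce. Let $C=k/(\theta_\varepsilon\theta_1)$, so that $kr\le\theta_\varepsilon\sigma$.

Suppose (9) fails at $x$. By (4) and Step 2, with probability at least $\kappa/2$ the column $h'$ satisfies (7) and $\langle D(h')\rangle$ lies outside the window in (9). For each such realization, Lemma 6 shows that the test rejects with probability at least $0.9(1-\delta)-0.1\ge1/2$.

The rejection probability is thus at least $\kappa/4$ under $P_{h'}^{kr}$ and at most $\kappa/8$ under $P_h^{kr}$. By thinning, these laws are within distance $\kappa/16$, a contradiction. □

## E PROOF OF THEOREM 3

Write $\bar d=\bar d(R)$. By concavity, $\mathbb Ed_s\in[7\bar d/8,\bar d]$. By Lemma 1(a), every $t\in\mathcal T$ satisfies $|\sqrt t-\sqrt{\mathbb Ed_s}|\le z$. For large $\bar d$, each $x\in\mathcal X$ with witness $g$ therefore satisfies
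$$x\asymp\bar d+u_g. \tag{11}$$

*Proof of (a).* Here $R=r$. We use analytic continuation, in the manner of Polyanskiy & Wu (2019). Let $k=c_1\log\bar d$ for a small constant $c_1$, and take $C_0$ large enough that $k\ge1$. Put $\rho_1=\min(1,Rk)$. For compatible $g$, define
$$S_g=\sum_mg(m)w(m)\big(1-(1-\rho_1)^m\big),\qquad F(\zeta)=\sum_m(g-h)(m)\,w(m)\,(1-\zeta^m).$$
Define $S_h$ likewise, and put $T=S_g+S_h+\bar d$.

On the closed unit disc,
$$|1-\zeta^m|\le2\big(1+|1-\zeta|/\rho_1\big)\min(1,\rho_1m),\qquad\operatorname{Re}(1-\zeta)\ge0 .$$
So the analytic function $G(\zeta)=F(\zeta)/\big(1+(1-\zeta)/\rho_1\big)$ is bounded there by $C_1T$, for an absolute constant $C_1\ge1$.

By (1),
$$F(\zeta)=\sum_{j\ge1}\big(\varphi_j(g)-\varphi_j(h)\big)(8^{-j}-\tau^j),\qquad\tau=\tfrac18-(1-s)(1-\zeta)/R .$$
On the arc of the unit circle where $|1-\zeta|\le R/16$, we have $|\tau|\le3/16$. Compatibility gives $|\varphi_j(g)-\varphi_j(h)|\lesssim2^j\sqrt{\bar d}+4^j$. Hence $|G|\lesssim\sqrt{\bar d}$ on the arc, and so $|G|\le T\bar d^{-1/4}$ there for large $\bar d$.

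The Poisson kernel shows that the arc has harmonic measure at least $R/(64\pi\rho_1)\ge1/(64\pi k)$ at the point $1-\rho_1$. Subharmonicity of $\log|G|$ yields
$$|S_g-S_h|=2|G(1-\rho_1)|\le2C_1T\,\bar d^{-1/(256\pi k)}\le T/3$$
when $c_1$ is small.

Consequently $S_g+\bar d\asymp S_h+\bar d\asymp\bar d(\rho_1)$, using $\max(S_h,\bar d)\le\bar d(\rho_1)\le S_h+\bar d$. Since $S_g\le u_g\le S_g/\rho_1$, (11) gives
$$\bar d(\rho_1)\lesssim x\lesssim\bar d(\rho_1)/\rho_1\qquad(x\in\mathcal X).$$
Finally $\rho_1\asymp\rho$, and concavity gives $\bar d(\rho_1)\asymp\bar d(\rho)$. Apply Lemma 3. □

*Proof of (b).* Two events of probability at least $2/3$ intersect, so $a\le D\le b$. Take $\alpha=\varepsilon=1/2$ and $R=Cr$ in Theorem 2. If $R>1/2$, then $\rho\asymp1$ and we are done. Otherwise we construct two compatible histograms by quadrature, following the moment approach of Harris (1959), and apply (9).

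*Step 1: the expected profile.* Let $\tilde h$ be $D$ times the Sibuya law, whose generating function is $1-(1-t)^\gamma$. The tail counts of $h$ and $\tilde h$ differ by at most one. Summation by parts, with the unimodality of $m\mapsto p_j^R(m)$, gives
$$|\varphi_j(h)-\varphi_j(\tilde h)|\le2\quad(j\ge1),\qquad|\bar d(x)-Dx^\gamma|\le1\quad(0<x\le1).$$
Put $\Phi=\gamma DR^\gamma$, and let $\nu_0$ be the Gamma law with shape $1-\gamma$ and unit scale. By (1),
$$\varphi_j(\tilde h)=\frac\Phi{j!}\int x^{j-1}\,d\nu_0\le\Phi\qquad(j\ge1).$$

*Step 2: histograms from quadrature.* For a finitely supported probability measure $\nu$ on $[0,\infty)$, set
$$g_\nu(m)=\frac\Phi{Rm}\int e^x\,\mathbb P\big(\mathrm{Poi}(x/R)=m-1\big)\,d\nu(x).$$
Direct summation gives
$$\varphi_j(g_\nu)=\frac\Phi{j!}\int x^{j-1}d\nu\quad(j\ge1),\qquad\varphi_0(g_\nu)=\Phi\int\frac{1-e^{-(1-R)x/R}}x\,d\nu ,$$
where the last integrand equals $(1-R)/R$ at $x=0$.

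Let $k=\lceil\log\Phi\rceil$. Take $\nu$ to be either the $k$-node Gauss rule for $\nu_0$, or the Radau rule with a node at $0$ and $k$ other nodes. Both reproduce the moments through degree $2k-1$, and by their remainder formulas neither exceeds any higher moment (Szegő, 1975).

Thus $\varphi_j(g_\nu)=\varphi_j(\tilde h)$ for $1\le j\le2k$. For $j>2k$, both $\varphi_j(g_\nu)$ and $\varphi_j(h)$ are at most $\Phi+2\le4^j$. So $g_\nu$ is compatible, and $0\le u_{g_\nu}-\varphi_0(g_\nu)\le\Phi$.

*Step 3: the two endpoints.* Write $(x)_k$ for the rising factorial. The Gauss nodes are the zeros of the normalized Laguerre polynomial
$$\pi(x)=\sum_{i=0}^k\binom ki\frac{(-x)^i}{(1-\gamma)_i}.$$
The polynomial $(1-\pi(x))/x$ equals $1/x$ at those nodes. Hence, for the Gauss rule,
$$\int\frac{d\nu}x=\sum_{i=1}^k\binom ki\frac{(-1)^{i-1}}{i-\gamma}=\frac1\gamma\Big(\frac{k!}{(1-\gamma)_k}-1\Big)\lesssim k^\gamma .$$
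By (11) and (9), $a\lesssim D(Rk)^\gamma$.

The Radau weight at $0$ is the Laguerre Christoffel function there, namely $k!/(2-\gamma)_k\asymp k^{\gamma-1}$. For this rule, $\varphi_0(g_\nu)\gtrsim D(Rk)^{\gamma-1}$. Clipping at $N$ preserves this order, because $N\ge\bar d(R)/R\gtrsim DR^{\gamma-1}$. So (11) and (9) give $b\gtrsim D(Rk)^{\gamma-1}$.

Since $Rk\asymp r\log\bar d(r)$ and $a\le D\le b$, the claim follows. □

## F PROOFS OF COROLLARIES 1 AND 2

*Proof of Corollary 1.* For $k=\lceil\log_2N\rceil,\dots,1$, in that order, run $O(\log((k+1)/\beta))$ independent copies of our clipped interval at rate $2^{-k}$, with $\alpha=1/10$. Take the medians of the lower and of the upper endpoints. Stop if their ratio is at most $(1+\varepsilon)A$. If no stage stops, scan the column.

By Proposition 1 and Hoeffding's inequality, stage $k$ misses $D$ with probability at most $\beta/(2k^2)$. Summing over $k$ proves validity.

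Let $C\ge1$ be the constant of Theorem 2 for the relaxation factor $\sqrt{1+\varepsilon}$. Let $k^*$ be the largest integer with $2^{-k^*}\ge2Cr^*$. If $k^*\ge1$, then Theorem 2 and Hoeffding's inequality show that the sampler stops by stage $k^*$ with probability at least $1-\beta$. The rates used until then sum to $O\big(2^{-k^*}\log((k^*+1)/\beta)\big)$, as required.

If $k^*<1$, then $r^*>1/(4C)$. All stages and the final scan together cost $O(\log(1/\beta))$, which again meets the bound. □

*Proof of Corollary 2.* For the analysis only, run the sampler on the test column as well. The $n+1$ scores are exchangeable, so the test score is at most $\hat s$ with probability at least $1-\alpha$ (Vovk et al., 2005). With probability at least $1-\beta$, the sampler's interval contains the test NDV. On both events, $|D-\hat D(X)|\le\hat s\,q(X)$. □
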